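\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\paths}{\mathsf{E}}
\newcommand{\group}{\mathcal{G}}
\newcommand{\capacity}{\mathsf{C}}
\newcommand{\poly}{\mathcal{P}}

\begin{document}

\title{A Short Proof of the Capacity Theorem for Two-Level Priority Coding over Three Paths}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Multilevel diversity coding protects data streams of different priorities against the blockage of network paths. Dogan, Kadiyala, Shah, Cardone, and Fragouli determined capacity regions for two priority levels and three edge-disjoint paths of equal capacity, under two mild assumptions on the blockage patterns assigned to each level. This paper gives a short, self-contained proof of their main theorem. All the outer bounds come from one entropy inequality, which leaves a single corner point to be achieved in each case. The enumeration of group structures in the original proof is replaced by the observation that the six non-empty proper subsets of three paths form three complementary pairs. The cases that do not use this observation are proved for any number of paths.
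\end{abstract}

\section{Introduction}
Delay-sensitive traffic cannot wait for a blocked link to recover. A source with several paths to its destination can instead add redundancy in advance, and give more of it to the data that matter most. Multilevel diversity coding (MDC)~\cite{Yeung95,Roche97} formalizes this idea: the set of paths that survive determines how many of the streams must be decoded.

Dogan et al.~\cite{Dogan25} studied a two-level design in which the high-priority stream must be decoded under one group of blockage patterns, both streams must be decoded under a second group, and all other patterns are ignored. Their main result~\cite[Theorem~1]{Dogan25} concerns three paths of equal capacity. Under assumptions A1 and A2 of Section~\ref{sec:problem}, it gives the capacity region when the first group has one pattern, has more than three patterns, or satisfies a condition $\mathcal{C}_1$ on its single-path patterns. The proof extends over three appendices. It uses cut-set bounds and two further entropy derivations, splits the one-pattern case into three subcases, and lists the possible group structures when there are more than three patterns.

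This paper contributes the following.
\begin{itemize}
\item We prove the theorem in full without listing group structures. One inequality gives every outer bound. One count of complementary pairs supplies both the outer bound and the code for the cases treated in Appendices~B and~C of~\cite{Dogan25}. Only basic properties of entropy and polynomial interpolation are used.
\item We drop the hypothesis that some pattern is ignored, and we prove the one-pattern case for any number of paths. The case $\mathcal{C}_1$ also holds for any number of paths, as it does in~\cite{Dogan25}.
\end{itemize}

\subsection{Related Work}
Yeung~\cite{Yeung95} introduced MDC and observed that encoding the streams separately (superposition coding) can be suboptimal. The symmetric problem was studied in~\cite{Roche97} and, as priority encoding transmission, in~\cite{Albanese96}. The asymmetric problem with three descriptions was solved in~\cite{Mohajer08}, and two groups that together contain all the patterns were treated in~\cite{DoganISIT25}.

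Two other lines of work overlap with the theorem. Hau~\cite{Hau95} studied the two-level, three-encoder systems instance by instance (see the account in~\cite{Li17}), and Li, Weber, and Walsh~\cite{Li17} determined by computer the rate regions of all systems with at most three sources and four encoders. These catalogues allow unequal encoder rates, so the regions considered here can in principle be extracted from them, one instance at a time. Bidokhti, Prabhakaran, and Diggavi~\cite{Bidokhti16} solved the equivalent combination network problem for any number of paths and at most three patterns in the first group. We use none of these results.

The ingredients of our proof are known. Conditioning on the high-priority stream is the standard converse technique~\cite{Albanese96,Roche97,Bidokhti16}, and it also drives the derivations in~\cite{Dogan25}; see~\cite{Salimi15} for a general family of related bounds. On three paths, our codes are essentially those of~\cite{Dogan25}. What we add is the uniform treatment of the cases and the counting argument that removes the enumeration.

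\subsection{Paper Organization}
Sections~\ref{sec:model} and~\ref{sec:problem} set up the model and the coding problem. The entire proof is in Sections~\ref{sec:reduction} and~\ref{sec:main}, and Section~\ref{sec:conclusion} concludes. The appendices are supplements on which the proof does not depend. They settle the three-path groups outside the theorem and determine when superposition coding suffices on three paths.

\section{System Model and Background}\label{sec:model}
\noindent\textbf{Notation.} We write $[1:\paths]=\{1,\dots,\paths\}$. For $A\subseteq[1:\paths]$, we let $A^c=[1:\paths]\setminus A$ and $X_A=(X_j)_{j\in A}$. Entropy is measured in bits.

A source reaches a destination through $\paths$ edge-disjoint paths, each of capacity $\capacity>0$. Over $n$ network uses, path $j$ carries a description $X_j$ of at most $n\capacity$ bits.

\noindent\textbf{Link Blockages.} A blocked path delivers nothing, and an unblocked path delivers its description intact. We identify a \emph{blockage pattern} with its non-empty set of \emph{unblocked} paths. Thus, the pattern written $101$ in~\cite{Dogan25} is $\{1,3\}$ here.

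\noindent\textbf{Erasure Codes.} A \emph{symbol} is an element of the field of order $2^{\lfloor n\capacity\rfloor}$. A path can carry one symbol, whose rate tends to $\capacity$ as $n\to\infty$. For large $n$, fix distinct field elements $\alpha_1,\dots,\alpha_\paths$. The $(\paths,k)$ erasure code~\cite{ReedSolomon60} sends $f(\alpha_j)$ on path $j$, where $f$ is a polynomial of degree less than $k$. By interpolation, the symbols on any $k$ paths can be prescribed freely, and the symbols on any $k$ paths determine all the others.

\section{Problem Formulation}\label{sec:problem}
Let $\group_1$ and $\group_2$ be non-empty groups of patterns.

\begin{definition}[Capacity Region]
A code of length $n$ and rates $(R_1,R_2)$ maps independent sources $U_1,U_2$, with $U_i$ uniform on $\lceil 2^{nR_i}\rceil$ values, to descriptions $X_1,\dots,X_\paths$ such that $X_A$ determines $U_1$ for all $A\in\group_1$ and determines $(U_1,U_2)$ for all $A\in\group_2$. The capacity region is the closure of the set of non-negative rate pairs of such codes. Its points are called achievable.
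\end{definition}

The capacity region is convex by time sharing, and it is closed under lowering either rate. Let
\begin{equation}
\kappa_i=\min_{A\in\group_i}|A|,\qquad i\in\{1,2\},
\end{equation}
and fix any pattern $B\in\group_2$ with $|B|=\kappa_2$. Throughout, we make the two assumptions of~\cite{Dogan25}.

\noindent\textbf{A1:} $\kappa_1\le\kappa_2$.

\noindent\textbf{A2:} No pattern of $\group_1$ contains a pattern of $\group_2$.

\noindent By A2, the groups are disjoint and $[1:\paths]\notin\group_1$.

\section{Reduction to One Corner Point}\label{sec:reduction}
Every region in the theorem has the form
\begin{equation*}
\poly_t=\{(R_1,R_2)\ge 0:\ R_1\le\kappa_1\capacity,\ \ tR_1+R_2\le\kappa_2\capacity\}.
\end{equation*}
The coefficient $t$ counts the parts of a partition of $B$.

\begin{prop}\label{prop:corner}
Let $\paths$ be arbitrary, and suppose that $B$ is the disjoint union of patterns $A_1,\dots,A_t\in\group_1\cup\group_2$. Then the capacity region is contained in $\poly_t$. It equals $\poly_t$ if
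\begin{equation*}
Q_t=\big(\kappa_1\capacity,\ (\kappa_2-t\kappa_1)\capacity\big)
\end{equation*}
is achievable.
\end{prop}

\begin{proof}
For every $A\in\group_1\cup\group_2$, the source $U_1$ is a function of $X_A$, so
\begin{equation}\label{eq:one}
0\le H(X_A|U_1)=H(X_A)-H(U_1)\le n(|A|\capacity-R_1).
\end{equation}
In particular, $R_1\le\kappa_1\capacity$. Since $U_2$ is independent of $U_1$ and is a function of $X_B$, subadditivity and~\eqref{eq:one} give
\begin{equation}\label{eq:sum}
\begin{split}
nR_2\le H(X_B|U_1)&\le\sum_{i=1}^t H(X_{A_i}|U_1)\\
&\le n(\kappa_2\capacity-tR_1).
\end{split}
\end{equation}
This proves the containment. By A1, each $A_i$ has at least $\kappa_1$ paths, so $t\kappa_1\le\kappa_2$. Hence, every point of $\poly_t$ lies on or below the segment from $(0,\kappa_2\capacity)$ to $Q_t$. The first endpoint is achieved by encoding $U_2$ with the $(\paths,\kappa_2)$ erasure code.
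\end{proof}

The choice $t=1$ is always available, with $A_1=B$.

\section{Capacity Region for $3$ Paths}\label{sec:main}
We now state~\cite[Theorem~1]{Dogan25}. That paper describes each region by the equations of its boundary lines, and we write the corresponding inequalities. In our notation, its condition on single-path patterns reads
\begin{equation*}
\mathcal{C}_1:\qquad \{j\}\in\group_1\ \text{ for every } j\in B.
\end{equation*}

\begin{theorem}\label{thm:main}
Let $\paths=3$, and let $\group_1,\group_2$ be non-empty groups satisfying A1 and A2. In each case below, the capacity region consists of the non-negative pairs $(R_1,R_2)$ that satisfy the stated inequalities.
\begin{enumerate}
\item If $\mathcal{C}_1$ holds:
\begin{equation}\label{eq:case1}
R_1+R_2/\kappa_2\le\capacity.
\end{equation}
\item If $\mathcal{C}_1$ fails, and either (i) $|\group_1|=1$, or (ii) $|\group_1|>3$ and $\kappa_2=2$:
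\begin{equation}\label{eq:case2}
R_1\le\kappa_1\capacity,\qquad R_1+R_2\le\kappa_2\capacity.
\end{equation}
\item If $\mathcal{C}_1$ fails, $|\group_1|>3$, and $\kappa_2=3$:
\begin{equation}\label{eq:case3}
R_1\le\kappa_1\capacity,\qquad 2R_1+R_2\le3\capacity.
\end{equation}
\end{enumerate}
Cases 1 and 2(i) hold for every $\paths$.
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:corner}, it is enough to give a partition of $B$ and a code for $Q_t$.

\emph{Case 1.} Partition $B$ into its $t=\kappa_2$ singletons. As $\kappa_1=1$, the region $\poly_t$ is~\eqref{eq:case1} and $Q_t=(\capacity,0)$. Send $U_1$ on every path.

\emph{Case 2(i).} Let $\group_1=\{A\}$ and take $t=1$, so that $\poly_t$ is~\eqref{eq:case2}. In the $(\paths,\kappa_2)$ erasure code, prescribe $U_1$ on the $\kappa_1$ paths of $A$ and $U_2$ on $\kappa_2-\kappa_1$ other paths. Pattern $A$ reads $U_1$ directly, and any $\kappa_2$ paths determine both sources.

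\emph{Cases 2(ii) and 3.} By A2, the four or more patterns of $\group_1$ lie among the six sets
\begin{equation}\label{eq:six}
\{1\},\{2,3\};\qquad \{2\},\{1,3\};\qquad \{3\},\{1,2\}.
\end{equation}
Thus, $\group_1$ contains both members of a complementary pair, and $\kappa_1=1$. If $\kappa_2=3$, this pair partitions $B$ and we take $t=2$. If $\kappa_2=2$, we take $t=1$. The region $\poly_t$ is then~\eqref{eq:case3} or~\eqref{eq:case2}, respectively, and $Q_t=(\capacity,\capacity)$ in both cases.

Since $\mathcal{C}_1$ fails, some $j\in B$ has $\{j\}\notin\group_1$. Send $U_2$ on path $j$ and $U_1$ on each of the other two paths. The only pattern that misses $U_1$ is $\{j\}$, which is not in $\group_2$ either, because $\kappa_2\ge2$. For the same reason, a pattern of $\group_2$ that misses $U_2$ could only be $\{j\}^c$. But then $|B|=2$, and $\{j\}$, $\{j\}^c$, $B$ would be three distinct sets in~\eqref{eq:six} outside $\group_1$, contradicting $|\group_1|>3$.
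\end{proof}

\begin{remark}
The proof does not use the hypothesis of~\cite{Dogan25} that some pattern lies in neither group. It is also valid for every choice of $B$, so it applies whether $\mathcal{C}_1$ is required of a designated smallest pattern of $\group_2$ or of at least one such pattern. If a vanishing error probability is allowed, Fano's inequality adds $o(n)$ terms to~\eqref{eq:one} and~\eqref{eq:sum}, and the regions are unchanged.
\end{remark}

\noindent\emph{Example 1.} Take $\group_1=\{\{1\},\{2\},\{1,2\},\{2,3\}\}$, as in~\cite[Examples~4 and~5]{Dogan25}. If $\group_2=\{\{1,3\},\{1,2,3\}\}$, the trivial partition gives $R_1+R_2\le2\capacity$. If $\group_2=\{\{1,2,3\}\}$, the complementary pair $\{1\},\{2,3\}$ gives $2R_1+R_2\le3\capacity$. In both instances $j=3$, and the descriptions $(U_1,U_1,U_2)$ achieve the corner $(\capacity,\capacity)$. \hfill\qed

\section{Conclusions and Future Work}\label{sec:conclusion}
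The three regions of Theorem~\ref{thm:main} are instances of one polygon, whose slope counts the parts of a partition of a smallest pattern of $\group_2$. Proposition~\ref{prop:corner} holds for any number of paths, and only Cases 2(ii) and 3 use $\paths=3$. Partitions do not give all the bounds for every pair of groups: Appendix~\ref{app:rest} shows that overlapping patterns matter for two three-path structures outside the theorem. A natural next question is to identify the groups on more paths whose capacity region is one of the polygons $\poly_t$.

\appendices
\section{Groups Not Covered by Theorem~\ref{thm:main}}\label{app:rest}
For $|\group_1|\in\{2,3\}$, the characterization in~\cite{Dogan25} is completed by an appeal to~\cite{Bidokhti16}. The next proposition gives these regions explicitly. Together with Case~1 of Theorem~\ref{thm:main}, it covers all non-empty groups on three paths that satisfy A1 and A2.

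\begin{prop}\label{prop:rest}
Let $\paths=3$, and suppose that $\mathcal{C}_1$ fails for every choice of $B$. The capacity region is $\poly_1$, with one more constraint in each of the following cases, all of which have $\kappa_2=3$:
\begin{enumerate}
\item[(a)] $2R_1+R_2\le3\capacity$, if $\kappa_1=1$ and no path lies in all the patterns of $\group_1$;
\item[(b)] $2R_1+R_2\le4\capacity$, if $\kappa_1=2$ and $|\group_1|=2$;
\item[(c)] $3R_1+2R_2\le6\capacity$, if $\kappa_1=2$ and $|\group_1|=3$.
\end{enumerate}
\end{prop}

\begin{proof}
We use Proposition~\ref{prop:corner}. By Case~2(i), we may assume $|\group_1|\ge2$. If $\kappa_1=\kappa_2$, an erasure code for $U_1$ achieves $Q_1$.

Let $(\kappa_1,\kappa_2)=(1,2)$. If $\group_1$ contains just one singleton $A$, the code of Case~2(i) achieves $Q_1$, since every other pattern in either group has at least two paths. Otherwise, say $\{1\},\{2\}\in\group_1$. The failure of $\mathcal{C}_1$ gives $\{1,2\}\notin\group_2$ and $\{3\}\notin\group_1$, so $(U_1,U_1,U_2)$ achieves $Q_1$.

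Now let $\kappa_2=3$. If some path lies in all the patterns of $\group_1$, sending $U_1$ on it and splitting $U_2$ over the other two achieves $(\capacity,2\capacity)$. This is $Q_1$ when $\kappa_1=1$.

In (a), say $\{1\}\in\group_1$. Some pattern of $\group_1$ is contained in $\{2,3\}$, so adding $\{2,3\}$ to $\group_1$ imposes no new requirement, and we may take $t=2$. To achieve $Q_2=(\capacity,\capacity)$, send $U_2$ on a path $j$ with $\{j\}\notin\group_1$ and $U_1$ on each of the others.

In (b) and (c), put $h_A=H(X_A|U_1)$. Then $nR_2\le h_{123}$, and~\eqref{eq:one} gives $h_A\le n(2\capacity-R_1)$ for $A\in\group_1$. In (b), the two patterns cover all three paths, so $R_2\le2(2\capacity-R_1)$. In (c), submodularity gives Han's inequality~\cite{Han78},
\begin{equation*}
h_{12}+h_{13}+h_{23}\ge h_{123}+h_1+h_{23}\ge2h_{123},
\end{equation*}
so $2R_2\le3(2\capacity-R_1)$. Erasure codes achieve the vertices $(0,3\capacity)$ and $(2\capacity,0)$ of both regions. The only other non-zero vertex is $(\capacity,2\capacity)$ in (b), and it is achievable because the two patterns share a path.
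\end{proof}

\section{When Superposition Coding Suffices}\label{app:super}
In a superposition code, path $j$ gives a share $v_j\in[0,\capacity]$ of its capacity to a function of $U_1$, and the remainder to a function of $U_2$. It is stated in~\cite{Dogan25} that such codes suffice apart from a corner case. The precise exception is as follows.

\begin{prop}
Let $\paths=3$. Superposition coding fails to achieve the capacity region if and only if, after relabeling the paths, $\{1\}\in\group_1$ is the only singleton in $\group_1\cup\group_2$, both $\{1,2\}$ and $\{1,3\}$ are in $\group_2$, and $\{2,3\}\in\group_1\cup\group_2$.
\end{prop}

\begin{proof}
Time sharing preserves superposition. The only three-path code above that mixes the sources is that of Case~2(i) with $(\kappa_1,\kappa_2)=(1,2)$. It is used when the groups contain exactly one singleton, say $\{1\}\in\group_1$, and it achieves $(\capacity,\capacity)$. It can be replaced by $(U_1,U_1,U_2)$ if $\{1,2\}\notin\group_2$, by $(U_1,U_2,U_1)$ if $\{1,3\}\notin\group_2$, and by $(U_1,U_2,U_2)$ if $\{2,3\}\notin\group_1\cup\group_2$. In the remaining case, independence of the sources forces every superposition code to satisfy
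\begin{align*}
R_1&\le v_1, & R_2&\le2\capacity-v_1-v_2,\\
R_1&\le v_2+v_3, & R_2&\le2\capacity-v_1-v_3.
\end{align*}
Adding these, with $R_1\le v_1$ counted twice, gives $3R_1+2R_2\le4\capacity$, which excludes $(\capacity,\capacity)$.
\end{proof}

\end{document}
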